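\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\bary}{bar}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Baire}{\mathcal{N}}

\title{A universal codomain for generalized separation\\ in separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
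\maketitle

\begin{abstract}
Scott has shown that any two convex sets are separated, with no qualification condition, by an affine map into an ordered vector space, and that the kernel of the map can be taken to be their joint supporting subspace (JSS). The ordered space in that result is a quotient built from the two sets. We show that for closed convex sets in separable Banach spaces it can be fixed once and for all, and that the map can be assembled from countably many continuous functionals. The codomain $Y_\omega$ is explicit. Its elements are classes of real families indexed by the finite sequences of positive integers, and a family is positive when it is bounded below on all sufficiently large sequences. Continuous maps into $Y_\omega$ give the finest separating preorder, the JSS and the generated faces of every such pair. They also give a qualification-free duality theorem, in which the unit of the codomain depends on the problem.

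We then determine how much simpler the codomain can be. A separable Banach space is reflexive if and only if $\R^{\N}/\ell^\infty$ suffices for it, and if and only if some Borel codomain does. Every non-reflexive Banach space contains a single pair of closed convex cones whose finest separating preorder pulls back linearly to that of every pair of non-empty closed convex sets in every separable Banach space. This preorder contains every analytic quasi-order on the Cantor set. Consequently, the codomains of countably many coordinates that work for an infinite-dimensional separable Banach space depend only on whether the space is reflexive.
\end{abstract}

\section{Introduction}
In infinite dimensions, continuous functionals often fail to detect how two closed convex sets touch. Take
\begin{equation}\label{eq:example}
C=\{x\in\ell^2 \mid x_n\ge -2^{-n}\text{ for all }n\},\qquad D=\{0\}.
\end{equation}
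The origin lies in a proper face of $C$, yet no non-zero continuous functional separates $C$ from $D$. Qualification conditions exist to exclude such pairs.

Scott~\cite{Scott} recently proposed to keep these pairs and enlarge the class of separating maps instead. An \emph{oriented map} takes its values in an ordered vector space, and it separates $C$ from $D$ when $f(D)\le 0\le f(C)$. For any two convex sets there is a finest separating preorder, namely $\cone(C-D)$. There is also a smallest kernel of a separating map, the joint supporting subspace (JSS), which meets each set in the face generated by $C\cap D$. These objects are put forward in~\cite{Scott} as a foundation for convex analysis without qualification conditions.

One feature of classical duality is lost along the way. A functional takes its values in $\R$ whatever the problem, so we can search for a separating functional before we understand the two sets. The oriented map that attains the JSS in~\cite{Scott} is a quotient map, and to write down its codomain we must already know the JSS and the finest separating preorder.

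Can one ordered vector space, chosen in advance, take the place of $\R$? We ask that it be explicit and that maps into it be given by countably many continuous functionals. For closed convex sets in separable Banach spaces we show that it can, and we determine how complicated such a space must be.

Example~\eqref{eq:example} suggests a first candidate. With $f_n(x):=2^nx_n$, a vector $x$ lies in $\cone(C-D)$ exactly when the sequence $(f_n(x))_n$ is bounded below, and it lies in the JSS exactly when that sequence is bounded. This pair is therefore handled by
\[
Y_1:=\R^\N/\ell^\infty,\qquad a\ge0\iff \inf_n a_n>-\infty .
\]
The same codomain handles all closed convex sets in separable reflexive spaces. In a non-reflexive space it fails, and so does every Borel notion of positivity for sequences. The remedy is to index the functionals by finite sequences $s=(s_1,\dots,s_k)$ of positive integers, and to declare
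\[
a\ge 0\iff \exists\,\alpha\in\N^\N:\quad \inf\{a_s\mid s_i\ge\alpha_i\text{ for all } i\le |s|\}>-\infty .
\]
We call the resulting ordered vector space $Y_\omega$. Our results are the following.
\begin{itemize}
\item \emph{Universal separation.} Any two non-empty closed convex sets in a separable Banach space are separated by a continuous oriented map into $Y_\omega$ that induces their finest separating preorder and has their JSS as its kernel (Theorem~\ref{thm:separation}). The same holds in separable Fr\'echet spaces, and for all sets obtained from closed convex sets by sums, countable intersections, conic hulls, and continuous affine images and preimages. We characterize the preorders, faces and separating flats that $Y_\omega$ reaches.
\item \emph{Universal pairs.} Every non-reflexive Banach space contains two closed convex cones $K,G$ such that the finest separating preorder of any two non-empty closed convex sets, in any separable Banach space, is a bounded linear preimage of $K-G$ (Theorem~\ref{thm:pair}). Every analytic quasi-order on the Cantor set embeds in $K-G$, so $Y_\omega$ cannot be improved in the sense of Borel reducibility. Theorem~\ref{thm:compactpair} is the counterpart for $Y_1$ in any infinite-dimensional Banach space.
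\item \emph{A dichotomy.} A separable Banach space is reflexive if and only if $Y_1$ suffices for it, and if and only if the generated faces of its pairs of closed convex sets are Borel (Theorem~\ref{thm:reflexive}). Among infinite-dimensional separable Banach spaces, reflexivity is the only property that affects which codomains of countably many coordinates suffice (Corollary~\ref{cor:two}).
\end{itemize}
In Section~\ref{sec:applications} we derive a normal cone sum rule and a Fenchel--Rockafellar duality theorem with multipliers in $Y_\omega$ and no qualification condition. Both involve a normalization that depends on the problem. We show that in non-reflexive spaces no analytic codomain avoids this.

\subsection{Prior works}
Oriented maps, the finest separating preorder and the JSS in general vector spaces come from~\cite{Scott}. The JSS first appeared in finite dimensions in~\cite{ScottBFR}, as the outcome of a bilateral form of facial reduction~\cite{BW} that was also found in~\cite{LLL}. In $\R^n$, lexicographic orders expose all faces~\cite{ML}. Their infinite-dimensional counterparts~\cite{HW,Gorokhovik} are obtained from Zorn's lemma. The index set then depends on the order or face at hand, and the functionals need not be continuous.

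Qualification-free calculus through approximation goes back to~\cite{HP,Thibault}. The sufficiency of $Y_1$ in reflexive spaces is in the same spirit, and it is a short consequence of the bipolar theorem. Limits of functionals do not reach the JSS, however, even in Hilbert space (Remark~\ref{rem:c0}).

Covers by sets that increase along $\N^\N$ are a standard tool in the theory of $K$-analytic and quasi-LB spaces~\cite{Talagrand,Cascales,Valdivia,KKL}, and the diagonal argument in Theorem~\ref{thm:preorders} is taken from that theory. Related classes of convex sets were studied in~\cite{Preiss,AC}. Our contribution here is to dualize such covers into a single ordered space.

Klee~\cite{Klee} showed that hyperplane separation of disjoint bounded closed convex sets fails in separable non-reflexive spaces. Kaufman~\cite{Kaufman} used non-reflexivity to produce a non-Borel set, namely the set of norm-attaining functionals of an equivalent norm. We use non-reflexivity only through the known embedding of the cone $\ell^1_+$~\cite{Singer,Pelczynski,MM}; see also~\cite{CMPX}. Complete analytic quasi-orders were introduced in~\cite{LR}. Rosendal~\cite{Rosendal} showed that congruence modulo $\ell^\infty$ is complete among $K_\sigma$ equivalence relations, and constructed an analytic ideal on $\N$ whose congruence is complete analytic. Our two codomains have these two degrees of complexity. What we add is that separation of closed convex sets attains them in every space of the corresponding class, and does so through linear maps.

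\section{Notation}
Vector spaces are real, $\N=\{1,2,\dots\}$, and convex cones contain the origin. We write $\cone(A):=\{0\}\cup\{\lambda a\mid\lambda>0,\ a\in A\}$ and $\lin(P):=P\cap-P$. The Baire space $\Baire:=\N^\N$ carries the product topology and the coordinatewise order. We let $S:=\bigcup_{k\ge1}\N^k$, write $|s|$ for the length of $s\in S$, and write $\alpha|k$ for the first $k$ terms of a sequence $\alpha$. For $s\in S$ and $\alpha\in\Baire$,
\[
s\succeq\alpha\iff s_i\ge\alpha_i\text{ for all }i\le|s| .
\]
The Cantor set is $\Delta:=\{0,1\}^\N$.

A subset of a Polish space is \emph{analytic} when it is empty or a continuous image of $\Baire$. Measures are finite positive Borel measures. Analytic sets are measurable for the completion of every measure~\cite[21.10]{Kechris}, and we say that a measure is \emph{carried by} an analytic set when the complement is null. We use the following consequence of the Jankov--von Neumann theorem~\cite[18.1]{Kechris}. If $g$ is a continuous map between Polish spaces and $R$ is analytic, then every measure carried by $g(R)$ is the image under $g$ of a measure carried by $R$. We call this \emph{lifting} the measure.

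\subsection{Preorders and separation}
As in~\cite{Scott}, a \emph{preorder} on a vector space is a convex cone $P$, with $x\le_P x'$ meaning $x'-x\in P$. A reflexive and transitive relation on an arbitrary set will be called a \emph{quasi-order}. An oriented map is a linear or affine map into a vector space ordered by a pointed convex cone. An oriented linear map $\psi$ \emph{induces} the preorder $\{x\mid\psi(x)\ge0\}$.

Let $C,D\subseteq X$ be non-empty convex sets, with homogenization cones $K_C:=\cone(C\times\{1\})$ and $K_D:=\cone(D\times\{1\})$. Write $T_a(C,D)$ for their JSS, and $F_C(D)$ for the smallest face of $C$ containing $C\cap D$. We use the following identities from~\cite[Section 5]{Scott}:
\begin{equation}\label{eq:scott}
\begin{gathered}
T_a(C,D)=\{x\mid (x,1)\in\lin(K_C-K_D)\},\qquad F_C(D)=C\cap T_a(C,D),\\
\cone(C-D)=\{x\mid(x,0)\in K_C-K_D\}.
\end{gathered}
\end{equation}
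The JSS is empty exactly when $C$ and $D$ are disjoint. For convex cones $K,G$ we have $T_a(K,G)=\lin(K-G)$ and $F_K(G)=K\cap(G-K)$.

\subsection{Sequence codomains}
\begin{definition}[Sequence codomains]
A \emph{sequence codomain} is an ordered vector space $Y=\R^I/\lin(Q)$ with positive cone $Q/\lin(Q)$, where $I$ is countable and $Q\subseteq\R^I$ is a convex cone. It is \emph{Borel} or \emph{analytic} when $Q$ is. An oriented map $X\to Y$ is \emph{continuous} when it is the composition of a continuous linear or affine map $(f_i)_{i\in I}:X\to\R^I$ with the quotient map.
\end{definition}
Every separable Fr\'echet space injects continuously and linearly into $\R^\N$, and such an injection preserves Borel sets and analytic sets. The definition therefore also covers continuous maps into any preordered separable Fr\'echet space.

\begin{definition}[The two codomains]
The sequence codomains $Y_1$ and $Y_\omega$ are given by the cones
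\[
Q_1:=\Bigl\{a\in\R^\N\Bigm|\inf_n a_n>-\infty\Bigr\},\qquad
Q_\omega:=\Bigl\{a\in\R^S\Bigm|\exists\,\alpha\in\Baire:\ \inf_{s\succeq\alpha}a_s>-\infty\Bigr\}.
\]
\end{definition}
The set $Q_\omega$ is closed under addition because $s\succeq\max(\alpha,\beta)$ implies both $s\succeq\alpha$ and $s\succeq\beta$. The cone $Q_1$ is $F_\sigma$. The cone $Q_\omega$ is analytic, being the projection of the closed set $\{(a,\alpha)\mid a_s\ge-\alpha_1\text{ for all }s\succeq\alpha\}$.

\section{Universal separation}
\subsection{Resolved convex sets}
A difference of closed convex sets need not be closed. We therefore work with a larger class that is stable under the operations appearing in~\eqref{eq:scott}.

\begin{definition}[Resolved convex sets]
A \emph{resolution} of a convex set $C$ in a Hausdorff locally convex space is a family $(C_\alpha)_{\alpha\in\Baire}$ of compact convex sets, possibly empty, with union $C$ and such that $C_\alpha\subseteq C_\beta$ whenever $\alpha\le\beta$. A convex set is \emph{resolved} when it has a resolution. The space $X$ is \emph{admissible} when it is itself resolved and some sequence of continuous functionals separates its points.
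\end{definition}

\begin{lemma}[Stability of resolved sets]\label{lem:stability}
Separable Fr\'echet spaces, duals of separable Banach spaces with their weak$^*$ topology, and finite products of admissible spaces are admissible. In admissible spaces, closed convex sets are resolved. Resolved sets are stable under finite products, continuous affine images and preimages, sums, differences, conic hulls, countable intersections, and convex hulls of countable unions.
\end{lemma}
The verification is routine and appears in the appendix.

\subsection{The preorders induced by the two codomains}
\begin{theorem}[Characterization of the preorders induced by $Y_\omega$]\label{thm:preorders}
Let $X$ be admissible, and let $(e_i)_{i\in\N}$ be any sequence of continuous functionals separating its points. For a preorder $P\subseteq X$, the following are equivalent.
\begin{enumerate}
\item $P$ is resolved.
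\item $P$ is the union of a family $(P_\alpha)_{\alpha\in\Baire}$ of closed convex sets that increases with $\alpha$.
\item $P$ is induced by a continuous oriented linear map $X\to Y_\omega$.
\item $P$ is induced by such a map with coordinates $f_s\in\Span\{e_i\mid i<|s|\}$.
\end{enumerate}
\end{theorem}
Point 4 says that the functionals can be drawn from any separating supply. In $\ell^1$ they can be finitely supported, even though norm-closed convex sets need not be closed for coordinatewise convergence. The proof uses hyperplane separation only in finite dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:preorders}]
$4\implies3$ is immediate.

$3\implies2$: Take $P_\alpha:=\{x\mid f_s(x)\ge-\alpha_1\text{ for all }s\succeq\alpha\}$. Increasing $\alpha$ removes constraints and weakens those that remain, and the union is the induced preorder.

$2\implies1$: If $(X_\alpha)$ is a resolution of $X$, then $(P_\alpha\cap X_\alpha)$ is a resolution of $P$.

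$1\implies4$: Let $(P_\alpha)$ be a resolution of $P$. Replacing $P_\alpha$ by $\conv(P_\alpha\cup\{0\})$, we may assume that $0\in P_\alpha$. Write $E_k:=(e_1,\dots,e_k):X\to\R^k$. For $s\in\N^k$ set
\[
V_s:=\bigcup\{P_\alpha\mid s\succeq\alpha\},\qquad
V_s^\circ:=\{u\in\R^k\mid\langle u,E_kv\rangle\ge-1\text{ for all }v\in V_s\}.
\]
The indices $\alpha$ with $s\succeq\alpha$ are closed under finite maxima, so $V_s$ is convex, and it contains $0$. Choose a sequence $(u_{s,j})_{j\in\N}$ in $V_s^\circ$ all of whose tails are dense in $V_s^\circ$. Define
\[
f_{(s,j)}(x):=\langle u_{s,j},E_kx\rangle\qquad(s\in\N^k,\ j\in\N),
\]
and let $f_t:=0$ when $|t|=1$. We claim that $x\in P$ if and only if $(f_t(x))_{t\in S}\in Q_\omega$.

Suppose that $x\in P_\alpha$. If $(s,j)\succeq\alpha$, then $s\succeq\alpha$, so $x\in V_s$ and $f_{(s,j)}(x)\ge-1$. Hence $(f_t(x))_t\in Q_\omega$.

Conversely, suppose that $f_t(x)\ge-M$ for all $t\succeq\alpha$, where $M>0$, and put $z:=x/M$. Fix $k$ and let $s:=\alpha|k$. We have $(s,j)\succeq\alpha$ for all $j\ge\alpha_{k+1}$. By density of the tails, $\langle u,E_kz\rangle\ge-1$ for every $u\in V_s^\circ$. The bipolar theorem in $\R^k$ then places $E_kz$ in the closure of $E_k(V_s)$. So there are $\alpha^k\in\Baire$ and $x_k\in P_{\alpha^k}$ with
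\[
\alpha^k_i\le\alpha_i\quad\text{and}\quad|e_i(x_k)-e_i(z)|\le 1/k\qquad\text{for all }i\le k.
\]
For each $i$, only the indices $k<i$ can have $\alpha_i^k>\alpha_i$. Thus $\beta_i:=\sup_k\alpha_i^k$ is finite, and all the points $x_k$ lie in the one compact set $P_\beta$. A cluster point $z'\in P_\beta$ of $(x_k)$ satisfies $e_i(z')=e_i(z)$ for every $i$. Therefore $z=z'\in P$, and $x\in P$.
\end{proof}

The analogous statement for $Y_1$ involves a single closed set in place of a family.

\begin{proposition}[Characterization of the preorders induced by $Y_1$]\label{prop:Y1}
A preorder $P$ in a separable Banach space is induced by a continuous oriented linear map into $Y_1$ if and only if $P=\cone(M)$ for a closed convex set $M$ containing $0$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:Y1}]
Continuous functionals $(f_n)$ induce the preorder $\cone(M)$, where $M:=\bigcap_n\{f_n\ge-1\}$. Conversely, a closed convex set containing $0$ is an intersection of half-spaces $\{f\ge-1\}$ by the Hahn--Banach theorem. Countably many suffice, since its complement is Lindel\"of.
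\end{proof}

\subsection{Separation of convex sets}
\begin{theorem}[Universal separation]\label{thm:separation}
Let $C,D$ be non-empty resolved convex sets in an admissible space $X$; for instance, non-empty closed convex sets in a separable Banach space. There is a continuous oriented affine map $f:X\to Y_\omega$ with the following properties.
\begin{enumerate}
\item $f(D)\le0\le f(C)$.
\item $f(x)\le f(x')\iff x'-x\in\cone(C-D)$.
\item $\ker f=T_a(C,D)$. In particular, $C\cap\ker f=F_C(D)$ and $D\cap\ker f=F_D(C)$.
\end{enumerate}
\end{theorem}
When $C$ and $D$ are disjoint the kernel is empty, so points 1 and 3 give $f(D)<0<f(C)$. When they intersect, $f$ performs the whole of bilateral facial reduction in one step.

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
By Lemma~\ref{lem:stability}, the cone $K_C-K_D$ is resolved in the admissible space $X\times\R$. By Theorem~\ref{thm:preorders}, it is induced by a continuous $\psi:X\times\R\to Y_\omega$. Let $f(x):=\psi(x,1)$. Point 1 holds because $K_C$ and $-K_D$ lie in $K_C-K_D$. Points 2 and 3 follow from~\eqref{eq:scott}, since $f(x')-f(x)=\psi(x'-x,0)$ and $\ker\psi=\lin(K_C-K_D)$.
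\end{proof}

Recall from~\cite{Scott} that a separating flat is the kernel of a separating oriented affine map with an arbitrary codomain.

\begin{corollary}[Characterization of the faces and flats reached by $Y_\omega$]\label{cor:faces}
Let $C,D$ be non-empty resolved convex sets in an admissible space.
\begin{enumerate}
\item A non-empty face of $C$ has the form $C\cap\ker f$, for a continuous oriented affine map $f$ into $Y_\omega$ that is positive on $C$, if and only if it is resolved. This includes all non-empty closed faces.
\item A separating flat of $C$ and $D$ is the kernel of a continuous separating map into $Y_\omega$ if and only if it is resolved.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:faces}]
The cone $Q_\omega$ is resolved in $\R^S$, by Theorem~\ref{thm:preorders} applied to the identity map. By Lemma~\ref{lem:stability}, kernels of continuous maps into $Y_\omega$ are resolved, and so are their intersections with $C$. This gives necessity in both points.

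If $F$ is a non-empty resolved face, apply Theorem~\ref{thm:separation} to $C$ and $F$, and use $F_C(F)=F$.

Let $L=\ker f_0$ be resolved, where $f_0(D)\le0\le f_0(C)$. With $K_L:=\cone(L\times\{1\})$, the cone $P:=K_C-K_D+K_L-K_L$ is resolved. The linear map $\psi_0$ with $\psi_0(x,1)=f_0(x)$ is positive on $P$, so $L\times\{1\}\subseteq\lin(P)\subseteq\ker\psi_0$. If $\psi:X\times\R\to Y_\omega$ is continuous and induces $P$, then $\psi(\cdot,1)$ separates $C$ from $D$ and has kernel $L$.
\end{proof}

\begin{remark}[Separability is needed]
Let $\mathbb T\subseteq\R^2$ be the unit circle and $X:=\R^3\times\ell^1(\mathbb T)$. For $A\subseteq\mathbb T$, let $K_A$ be the closed cone of all $(\sum_a t_a(a,1),\,t)$ with $t\ge0$ supported in $A$, and let $G:=\{0\}\times\ell^1(\mathbb T)$. By strict convexity of the disc, a point $a\in\mathbb T$ satisfies $((a,1),0)\in K_A-G$ exactly when $a\in A$. So $2^{\mathfrak c}$ different preorders occur on $\R^3\times\{0\}$. There are at most $\mathfrak c$ linear maps from $\R^3$ to a given sequence codomain, so no sequence codomain works for $X$.
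\end{remark}

\section{Universal pairs}
We turn to lower bounds on the codomain. They come from pairs of convex sets that contain all the other pairs.

\begin{theorem}[A universal pair in every non-reflexive space]\label{thm:pair}
Every non-reflexive Banach space $X$ contains closed convex cones $K,G$ with the following properties.
\begin{enumerate}
\item For any separable Banach space $Z$ and non-empty closed convex sets $C,D\subseteq Z$, there is a bounded linear map $T:Z\to X$ with $\cone(C-D)=T^{-1}(K-G)$.
\item For any analytic convex cone $P\subseteq\R^n$, there is a linear map $T:\R^n\to X$ with $P=T^{-1}(K-G)$.
\item For any analytic quasi-order $R$ on $\Delta$, there is a continuous injection $h:\Delta\to X$ such that $\xi\,R\,\eta\iff h(\eta)-h(\xi)\in K-G$.
\end{enumerate}
\end{theorem}

\begin{theorem}[A universal compact set in every infinite-dimensional space]\label{thm:compactpair}
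Every infinite-dimensional Banach space $X$ contains a compact convex set $W\ni0$ with the following properties.
\begin{enumerate}
\item If a preorder $P$ in a separable Banach space $Z$ is induced by a continuous map into $Y_1$, there is a bounded linear map $T:Z\to X$ with $P=T^{-1}(\cone W)$.
\item For any $\sigma$-compact quasi-order $R$ on $\Delta$, there is a continuous injection $h:\Delta\to X$ such that $\xi\,R\,\eta\iff h(\eta)-h(\xi)\in\cone W$.
\end{enumerate}
\end{theorem}
In the second theorem, $\cone W$ is the finest preorder separating $W$ from $\{0\}$.

The idea for Theorem~\ref{thm:pair} is as follows. Each point of $K$ or $G$ records a measure on $\Baire$ together with an integral against that measure. Recording the measure keeps both cones closed. Subtraction cancels the record and leaves a cone of barycenters, which can encode analytic sets. We first build the cones in $\ell^1$ and then move them to $X$.

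\subsection{Closed cones of measures}
For $s\in S$, let $[s]\subseteq\Baire$ be the set of sequences extending $s$. To a measure $\pi$ on $\Baire$ we associate
\[
m(\pi):=\bigl(2^{-|s|}\pi[s]\bigr)_{s\in S}\in\ell^1_+(S).
\]
The map $m$ is injective, and $\|m(\pi)\|_1=\pi(\Baire)$. Integrals of $\ell^1$-valued maps are taken coordinatewise.

\begin{lemma}[Recording the measure closes the cone]\label{lem:closed}
Let $I$ be countable and $w\in\ell^1_+(I)$. Let $\phi:\Baire\to\ell^1(I)$ have continuous coordinates and satisfy $0\le\phi\le w$. Then
\[
\Gamma(\phi):=\Bigl\{\Bigl(\int\phi\,d\pi,\ m(\pi)\Bigr)\Bigm|\pi\text{ a measure on }\Baire\Bigr\}
\]
is a closed convex subcone of $\ell^1_+(I\sqcup S)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Only closedness needs an argument. By Kolmogorov's extension theorem, the range of $m$ is the set of $t\in\ell^1_+(S)$ with $t_s=2\sum_jt_{(s,j)}$ for all $s$, and this set is closed. So if $(\int\phi\,d\pi_n,m(\pi_n))$ converges, its limit has the form $(z,m(\pi))$. Then $\pi_n(\Baire)\to\pi(\Baire)$, and $\pi_n[s]\to\pi[s]$ for every $s$. Every open set $O$ is a countable disjoint union of sets $[s]$, so Fatou's lemma gives $\liminf_n\pi_n(O)\ge\pi(O)$. By the portmanteau theorem, $\pi_n\to\pi$ weakly. Each coordinate of $\phi$ is bounded and continuous, so $z=\int\phi\,d\pi$.
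\end{proof}

The next lemma is a form of the theorem of Milman and Milman~\cite{MM}. We recall its proof in the appendix.

\begin{lemma}[Transfer from $\ell^1$]\label{lem:transfer}
Let $I$ be countable and $X$ an infinite-dimensional Banach space. There is a bounded linear injection $J:\ell^1(I)\to X$. If $X$ is not reflexive, $J$ can be chosen to map closed subsets of $\ell^1_+(I)$ to closed subsets of $X$.
\end{lemma}

\subsection{Cones of barycenters}
Let $B$ be the set of non-empty finite binary words, and let
\[
H:=\{z\in\ell^1(B)\mid|z_b|\le4^{-|b|}\text{ for all }b\}.
\]
The set $H$ is compact, and its norm topology is that of coordinatewise convergence. For $\xi\in\Delta$ define $\delta(\xi)\in H$ by $\delta(\xi)_b:=4^{-|b|}$ if $\xi$ extends $b$, and $\delta(\xi)_b:=0$ otherwise. The map $\delta$ is a continuous injection, and $\delta(\eta)-\delta(\xi)\in H$ for all $\xi,\eta$. A measure $\rho$ on $\Delta$ is determined by $\int\delta\,d\rho$, whose coordinates give the masses of all cylinders.

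For an analytic set $A\subseteq H$, its cone of barycenters is
\[
\bary(A):=\Bigl\{\int z\,d\rho(z)\Bigm|\rho\text{ a measure on $H$ carried by }A\Bigr\}.
\]

\begin{lemma}[One pair for all cones of barycenters]\label{lem:bar}
Let $X$ be an infinite-dimensional Banach space.
\begin{enumerate}
\item If $X$ is not reflexive, there are closed convex cones $K,G\subseteq X$ such that every analytic $A\subseteq H$ admits a bounded linear injection $T_A:\ell^1(B)\to X$ with
\[
\cone(A)\subseteq T_A^{-1}(K-G)\subseteq\bary(A).
\]
\item There is a compact convex set $W\subseteq X$ containing $0$ such that the same holds for every compact $A\subseteq H$, with $\cone W$ in place of $K-G$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:bar}]
For $y,z\in\ell^1(B)$ write $y\otimes z:=(y_bz_{b'})_{b,b'}\in\ell^1(B\times B)$. Let $U\subseteq\Delta\times H$ be analytic, with sections $U_\theta\subseteq H$, and let $\rho$ be a measure carried by $U$. We first show that
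\begin{equation}\label{eq:fibre}
\delta(\theta)\otimes z=\int\delta(\eta)\otimes v\,d\rho(\eta,v)\quad\implies\quad z\in\bary(U_\theta).
\end{equation}
Reading the row $b=\theta|k$ of the equality gives $z=\int_{\{\eta|k=\theta|k\}}v\,d\rho$. Letting $k\to\infty$, dominated convergence gives $z=\int_{\{\eta=\theta\}}v\,d\rho$. The restriction of $\rho$ to $\{\theta\}\times H$ is carried by $\{\theta\}\times U_\theta$, which proves~\eqref{eq:fibre}.

Point 1. Choose an analytic $U$ whose sections are all the analytic subsets of $H$~\cite[26.1]{Kechris}. Let $(p,q):\Baire\to U$ be a continuous surjection, and put $\phi(\alpha):=\delta(p(\alpha))\otimes q(\alpha)$. The coordinatewise positive and negative parts $\phi^+,\phi^-$ satisfy the hypotheses of Lemma~\ref{lem:closed}. With $J$ from Lemma~\ref{lem:transfer}, the cones
\[
K:=J\,\Gamma(\phi^+),\qquad G:=J\,\Gamma(\phi^-)
\]
are closed. Since $J$ and $m$ are injective,
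\[
J(y,0)\in K-G\iff y=\int\phi\,d\pi\text{ for some measure }\pi\text{ on }\Baire .
\]
For $A=U_\theta$ let $T_Az:=J(\delta(\theta)\otimes z,0)$. The first inclusion follows by taking $\pi$ to be a multiple of a point mass. The second follows from~\eqref{eq:fibre}, applied to the image of $\pi$ under $(p,q)$.

Point 2. Choose a closed $U$ whose sections are all the closed subsets of $H$~\cite[22.3]{Kechris}. Let $W_0$ be the set of integrals $\int\delta(\eta)\otimes v\,d\rho$, where $\rho$ ranges over the measures on the compact set $U$ of mass at most one. It is convex and contains $0$. It is compact for coordinatewise convergence, being a continuous image of a weak$^*$ compact set of measures. Its elements are dominated by a fixed element of $\ell^1(B\times B)$, so it is compact in norm. Take $W:=JW_0$ and $T_Az:=J(\delta(\theta)\otimes z)$ for $A=U_\theta$. The two inclusions follow as before.
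\end{proof}

To treat unbounded convex sets we need one more observation.

\begin{lemma}[Bounded generators of homogenization cones]\label{lem:generator}
Let $C$ be a non-empty closed convex set in a Banach space, and let
\[
M_C:=\{(x,\lambda)\in K_C\mid\|x\|^2+\lambda^2\le\lambda\}.
\]
Then $M_C$ is bounded, closed and convex, contains $0$, and satisfies $\cone(M_C)=K_C$. Consequently $K_C-K_D=\cone(M_C-M_D)$ for any two such sets $C,D$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:generator}]
The inequality defines a bounded closed convex set. A limit $(x,\lambda)$ of points of $M_C$ lies in $K_C$ if $\lambda>0$, because $C$ is closed, and it is the origin if $\lambda=0$. For $c\in C$ we have $(c,1)/(1+\|c\|^2)\in M_C$. The last claim holds because $M_C$ and $M_D$ are convex and contain $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $K,G$ be given by Lemma~\ref{lem:bar}.

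Point 1. Let $M:=M_C-M_D\subseteq Z\times\R$. By rescaling a separating sequence of functionals, we find a bounded linear injection $L:Z\times\R\to\ell^1(B)$ with $A:=L(M)\subseteq H$. The set $A$ is analytic. A probability measure carried by $A$ lifts to one on $M_C\times M_D$. The Bochner barycenter of the lift lies in $M_C\times M_D$, since this set is bounded, closed and convex. Hence $\bary(A)=\cone(A)$, and
\[
(T_AL)^{-1}(K-G)=L^{-1}(\cone A)=\cone(M)=K_C-K_D .
\]
By~\eqref{eq:scott}, the map $Tz:=T_AL(z,0)$ is as required.

Point 2. Let $M$ be the intersection of $P$ with the unit ball, and let $L:\R^n\to\ell^1(B)$ be a linear injection with $A:=L(M)\subseteq H$. A probability measure carried by a finite-dimensional convex set has its barycenter in that set. Indeed, otherwise the barycenter lies on a proper supporting hyperplane, which must then carry the measure, and induction on the dimension gives a contradiction. So again $\bary(A)=\cone(A)$, and $T:=T_AL$ is as required.

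Point 3. Let $A_R:=\{\delta(\eta)-\delta(\xi)\mid\xi\,R\,\eta\}$, an analytic subset of $H$. We show that
\begin{equation}\label{eq:flow}
\delta(\eta_0)-\delta(\xi_0)\in\bary(A_R)\quad\implies\quad\xi_0\,R\,\eta_0 .
\end{equation}
By lifting, $\delta(\eta_0)-\delta(\xi_0)=\int(\delta(\eta)-\delta(\xi))\,d\sigma(\xi,\eta)$ for a measure $\sigma$ carried by $R$. Let $\sigma_1,\sigma_2$ be its marginals, and write $\varepsilon_\xi$ for the point mass at $\xi$. Since the integral of $\delta$ determines a measure,
\[
\varepsilon_{\eta_0}+\sigma_1=\varepsilon_{\xi_0}+\sigma_2 .
\]
The set $O:=\{\zeta\mid\xi_0\,R\,\zeta\}$ is analytic and contains $\xi_0$. By transitivity, $\xi\in O$ implies $\eta\in O$ for $\sigma$-almost every $(\xi,\eta)$, so $\sigma_1(O)\le\sigma_2(O)$. Therefore $\varepsilon_{\eta_0}(O)\ge\varepsilon_{\xi_0}(O)=1$, which proves~\eqref{eq:flow}. By Lemma~\ref{lem:bar}, the map $h:=T_{A_R}\circ\delta$ is as required.
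\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compactpair}]
Let $W$ be given by Lemma~\ref{lem:bar}.

Point 1. By Proposition~\ref{prop:Y1}, $P=\cone(M)$ for a closed convex set $M\ni0$, which we may intersect with the unit ball. Write $M=\bigcap_{b\in B}\{f_b\ge-1\}$, and choose $\epsilon_b>0$ with $\epsilon_b\|f_b\|\le4^{-|b|}$. Let
\[
Lz:=(\epsilon_bf_b(z))_{b\in B},\qquad A:=\{y\in H\mid y_b\ge-\epsilon_b\text{ for all }b\}.
\]
Then $L^{-1}(A)=M$. The set $A$ is compact and convex, so $\bary(A)=\cone(A)$. Hence $T:=T_AL$ is as required.

Point 2. Write $R=\bigcup_kR_k$ with each $R_k$ compact, and let
\[
A:=\{(\delta(\eta)-\delta(\xi))/k\mid k\in\N,\ (\xi,\eta)\in R_k\}.
\]
This set contains $0$ by reflexivity, and so it is compact. We have $A_R\subseteq\cone(A)$. We also have $\bary(A)\subseteq\bary(A_R)$, by lifting a measure on $A$ to the disjoint union of the $R_k$ and multiplying its $k$-th part by $1/k$. By~\eqref{eq:flow}, the map $h:=T_A\circ\delta$ is as required.
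\end{proof}

An analytic quasi-order is \emph{complete} when every analytic quasi-order on a Polish space is its preimage under a Borel map~\cite{LR}. Completeness of analytic equivalence relations is defined in the same way.

\begin{corollary}[Optimality of $Y_\omega$]\label{cor:complete}
Let $X$ be a separable non-reflexive Banach space, and let $K,G$ be as in Theorem~\ref{thm:pair}. The finest separating preorder $K-G$ is a complete analytic quasi-order, and congruence modulo the JSS $\lin(K-G)$ is a complete analytic equivalence relation. If a continuous map into an analytic sequence codomain induces $K-G$, then the cone of that codomain defines a complete analytic quasi-order. In particular $Q_\omega$ does.
\end{corollary}
By~\cite{FLR}, deciding whether two points are congruent modulo this one JSS is therefore exactly as hard, in the Borel sense, as deciding whether two separable Banach spaces are isomorphic.

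\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The sets $K-G$ and $\lin(K-G)$ are analytic. Any Polish space admits a Borel injection into $\Delta$. The image of an analytic quasi-order or equivalence relation, together with the diagonal, is a relation of the same kind on $\Delta$. Theorem~\ref{thm:pair} point 3 now gives the first two claims. The rest follows by composing $h$ with the inducing map, which exists for $Y_\omega$ by Theorem~\ref{thm:preorders}.
\end{proof}

\section{Reflexivity}
\begin{theorem}[Characterization of reflexivity by separation]\label{thm:reflexive}
For a separable Banach space $X$, the following are equivalent. In points 2 to 6, $C$ and $D$ range over all non-empty closed convex subsets of $X$.
\begin{enumerate}
\item $X$ is reflexive.
\item The conclusions of Theorem~\ref{thm:separation} hold with $Y_1$ in place of $Y_\omega$.
\item Each pair has a continuous separating map $f$ into some Borel sequence codomain such that $C\cap\ker f=F_C(D)$.
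\item Each generated face $F_C(D)$ is Borel.
\item Each joint supporting subspace $T_a(C,D)$ is Borel.
\item Each preorder $\cone(C-D)$ is induced by an oriented linear map, continuous or not, into some Borel sequence codomain.
\end{enumerate}
\end{theorem}
In points 3 and 6 the codomain may depend on the pair. Point 3 asks only for the outcome of facial reduction, and point 6 allows the purely algebraic maps of~\cite{Scott}. In a non-reflexive space, neither concession makes a Borel codomain sufficient.

\begin{proof}[Proof of Theorem~\ref{thm:reflexive}]
$1\implies2$: The sets $M_C,M_D$ of Lemma~\ref{lem:generator} are weakly compact, so $M_C-M_D$ is closed. By Proposition~\ref{prop:Y1}, the cone $K_C-K_D$ is induced by a continuous map into $Y_1$. We conclude as in Theorem~\ref{thm:separation}.

Since $Q_1$ is Borel, point 2 implies points 3, 5 and 6. Point 3 implies point 4. It remains to show that points 4, 5 and 6 all fail when $X$ is not reflexive. Fix an analytic set $A\subseteq\Delta$ that is not Borel.

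Point 4 fails. Let $p:\Baire\to A$ be a continuous surjection. By Lemmas~\ref{lem:closed} and~\ref{lem:transfer}, the cones
\[
C:=J\,\ell^1_+(B\sqcup S),\qquad D:=J\,\Gamma(\delta\circ p)
\]
are closed. The point $J(\delta(\xi),0)$ lies in $F_C(D)=C\cap(D-C)$ exactly when $\delta(\xi)\le\int\delta\circ p\,d\pi$ coordinatewise for some measure $\pi$. This inequality says that $\pi\{\alpha\mid p(\alpha)|k=\xi|k\}\ge1$ for all $k$, or equivalently that $\pi(p^{-1}(\xi))\ge1$. Such a measure exists exactly when $\xi\in A$. So $A$ is a continuous preimage of $F_C(D)$.

Point 5 fails. Take $K,G$ from Theorem~\ref{thm:pair}, and let $R$ be the union of $A\times A$ with the diagonal. Fix $\xi_0\in A$. Then $A=\{\xi\mid h(\xi)-h(\xi_0)\in\lin(K-G)\}$.

Point 6 fails. The union of the open unit disc with an analytic non-Borel subset of the circle is convex. Its homogenization cone $P\subseteq\R^3$ is analytic and not Borel. By Theorem~\ref{thm:pair}, $P=T^{-1}(K-G)$ for a linear map $T$. Suppose that a linear map $\psi:X\to\R^I/\lin(Q)$ induces $K-G$. Then $\psi T$ lifts to a linear map $\R^3\to\R^I$, which is automatically continuous, and $P$ is the preimage of $Q$ under the lift. So $Q$ is not Borel.
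\end{proof}

We say that a sequence codomain $Y$ \emph{serves} a Banach space $X$ when, for all non-empty closed convex sets $C,D\subseteq X$, some continuous oriented linear map $X\to Y$ induces $\cone(C-D)$.

\begin{corollary}[The dichotomy for codomains]\label{cor:two}
Let $Y$ be any sequence codomain.
\begin{enumerate}
\item If $Y$ serves one infinite-dimensional Banach space, then continuous maps into $Y$ induce every preorder on a separable Banach space that continuous maps into $Y_1$ induce. In particular, $Y$ serves all separable reflexive spaces.
\item If $Y$ serves one non-reflexive Banach space, then it serves all separable Banach spaces, and it is not Borel.
\end{enumerate}
Hence two infinite-dimensional separable Banach spaces are served by the same sequence codomains if and only if both or neither are reflexive.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:two}]
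Compose a map inducing $\cone W$, or $K-G$, with the maps $T$ of Theorem~\ref{thm:compactpair}, or Theorem~\ref{thm:pair}. The last claim follows because $Y_1$ serves a separable Banach space exactly when it is reflexive, by Theorem~\ref{thm:reflexive}.
\end{proof}

\begin{remark}[Lexicographic and limiting maps do not suffice]\label{rem:c0}
Suppose that $\lin(Q)$ is a separable Fr\'echet space in some topology at least as fine as the product topology. This holds for countable lexicographic orders, where $\lin(Q)=\{0\}$, and for the order $\liminf_na_n\ge0$, where $\lin(Q)=c_0$. For a continuous linear map $\Psi:\ell^2\to\R^I$, the kernel $\Psi^{-1}(\lin Q)$ is then a separable Fr\'echet space, being identified with a closed subspace of $\ell^2\times\lin(Q)$. The JSS of example~\eqref{eq:example} is the image of $\ell^\infty$ under the continuous injection $t\mapsto(2^{-n}t_n)_n$. If it were such a kernel, the closed graph theorem would make that kernel isomorphic to $\ell^\infty$, which is not separable.
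\end{remark}

\section{Applications}\label{sec:applications}
\subsection{The sum rule for normal cones}
Let $C,D$ be resolved convex sets with a common point $x_0$. The cones $P_1:=\cone(C-x_0)$ and $P_2:=\cone(D-x_0)$ are resolved, and $P_1\cap P_2=\cone((C\cap D)-x_0)$. Up to sign, the classical formula $N_{C\cap D}(x_0)=N_C(x_0)+N_D(x_0)$ splits a functional positive on $P_1\cap P_2$ into functionals positive on $P_1$ and on $P_2$. It requires a qualification condition, whereas the following version does not. A \emph{self-embedding} of $Y_\omega$ is the order embedding defined by a continuous linear map $j:\R^S\to\R^S$ with $j^{-1}(Q_\omega)=Q_\omega$.

\begin{theorem}[Qualification-free sum rule]\label{thm:sum}
Let $P_1,P_2$ be resolved convex cones in an admissible space $X$, and let $\psi:X\to Y_\omega$ be a continuous oriented linear map. Then $\psi$ is positive on $P_1\cap P_2$ if and only if
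\[
j\circ\psi=\psi_1+\psi_2
\]
for a self-embedding $j$ of $Y_\omega$ and continuous oriented linear maps $\psi_i:X\to Y_\omega$ positive on $P_i$.
\end{theorem}
The proof rests on the fact that $Q_\omega$ is itself resolved, so that constructions involving $Y_\omega$ can be mapped back into $Y_\omega$.

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Sufficiency holds because $j$ reflects positivity. For necessity, let $\Psi:X\to\R^S$ represent $\psi$. In the admissible space $\R^S\times X$, the cone
\[
P:=(Q_\omega\times\{0\})+(\{0\}\times P_1)+\{(\Psi x,-x)\mid x\in P_2\}
\]
is resolved. We have $(a,0)\in P$ exactly when $a\in Q_\omega+\Psi(P_1\cap P_2)=Q_\omega$. By Theorem~\ref{thm:preorders}, $P=\Theta^{-1}(Q_\omega)$ for a continuous linear map $\Theta:\R^S\times X\to\R^S$. Let $j(a):=\Theta(a,0)$, and let $\psi_1,\psi_2$ be represented by $x\mapsto\Theta(0,x)$ and $x\mapsto\Theta(\Psi x,-x)$.
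\end{proof}

\subsection{Duality}
\begin{theorem}[Qualification-free Fenchel--Rockafellar duality]\label{thm:duality}
Let $\Lambda:X\to Z$ be a continuous linear map between admissible spaces. Let $g_1$ on $X$ and $g_2$ on $Z$ be proper convex functions with resolved epigraphs; for instance, lower semicontinuous ones. For $r\in\R$, the following are equivalent.
\begin{enumerate}
\item $g_1(x)+g_2(\Lambda x)\ge r$ for all $x\in X$.
\item There are an element $y>0$ of $Y_\omega$ and a continuous oriented affine map $f:Z\to Y_\omega$ such that
\[
(r-g_1(x))\,y\le f(\Lambda x)\quad(x\in\dom g_1),\qquad f(z)\le g_2(z)\,y\quad(z\in\dom g_2).
\]
\end{enumerate}
\end{theorem}
With $\R$ in place of $Y_\omega$ and $y=1$, point 2 says that the classical dual problem has a feasible point of value at least $r$. So over $Y_\omega$ there is no duality gap, and the dual value is attained whenever it is finite.

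\begin{proof}[Proof of Theorem~\ref{thm:duality}]
$2\implies1$: Whenever both terms are finite we get $(g_1(x)+g_2(\Lambda x)-r)\,y\ge0$, and no negative multiple of $y$ is positive.

$1\implies2$: The sets $C:=\epi g_2$ and $D:=\{(\Lambda x,r-t)\mid(x,t)\in\epi g_1\}$ are resolved in $Z\times\R$. Let $e:=(0,1,0)$ and $P:=K_C-K_D+\R_+e$. An element of $K_C-K_D$ of the form $(0,\tau,0)$ is either zero or has $\tau=\lambda(t_1+t_2-r)$, where $\lambda>0$, $t_1\ge g_1(x)$ and $t_2\ge g_2(\Lambda x)$ for some $x$. By point 1, $\tau\ge0$, and so $-e\notin P$. Let $\psi$ be a continuous map into $Y_\omega$ inducing $P$, and put $y:=\psi(e)>0$ and $f(z):=-\psi(z,0,1)$. The required inequalities are $\psi(\Lambda x,r-g_1(x),1)\le0$ and $\psi(z,g_2(z),1)\ge0$.
\end{proof}

The self-embedding $j$ and the unit $y$ depend on the problem. This is not a defect peculiar to $Y_\omega$.

\begin{proposition}[The unit cannot be fixed]\label{prop:unit}
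Let $X$ be a non-reflexive Banach space, $Y$ an analytic sequence codomain, and $y>0$ an element of $Y$. There are disjoint non-empty bounded closed convex sets $C,D\subseteq X$ such that no continuous oriented linear map $\psi:X\to Y$ satisfies $\psi(C-D)\ge y$.
\end{proposition}
For the indicator functions of $C$ and $D$, with $\Lambda$ the identity and $r=1$, point 2 of Theorem~\ref{thm:duality} therefore fails with this $y$. Likewise, the map $(x,\lambda)\mapsto-\lambda y$ is positive on $K_C\cap K_D=\{0\}$, but it does not split as in Theorem~\ref{thm:sum} with $j$ the identity.

\begin{proof}[Proof of Proposition~\ref{prop:unit}]
Let $Q\subseteq\R^I$ define $Y$, and let $a\in\R^I$ represent $y$. The analytic sets $a+Q$ and $-a-Q$ are disjoint because $-a\notin Q$. By Lusin's separation theorem~\cite[14.7]{Kechris}, some Borel set $O$ contains the first and misses the second. The Borel hierarchy of $\Delta$ does not collapse~\cite[22.4]{Kechris}, so some Borel set $A\subseteq\Delta$ is not a continuous preimage of $O$.

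Let $(p,\epsilon)$ map $\Baire$ continuously onto $(A\times\{1\})\cup((\Delta\setminus A)\times\{-1\})$, and put $\phi(\alpha):=\epsilon(\alpha)\,\delta(p(\alpha))$. Let $C$ and $D$ be the images under $J$ of the parts of $\Gamma(\phi^+)$ and $\Gamma(\phi^-)$ where $\pi(\Baire)=1$. They are bounded, closed and convex. A common point would give a probability measure $\pi$ with $\int\phi\,d\pi=0$. The images under $p$ of its restrictions to $\{\epsilon=1\}$ and $\{\epsilon=-1\}$ would then be equal. They are carried by disjoint sets, so both would vanish, which is impossible.

Let $h(\xi):=J(\delta(\xi),0)$. Using point masses, $h(\xi)\in C-D$ for $\xi\in A$, and $-h(\xi)\in C-D$ for $\xi\notin A$. If a continuous linear map $\Psi:X\to\R^I$ satisfied $\Psi(C-D)\subseteq a+Q$, we would have $A=(\Psi\circ h)^{-1}(O)$, contrary to the choice of $A$.
\end{proof}

\section{Conclusion}
Separation by oriented maps was introduced with one codomain for each pair of convex sets. For closed convex sets in separable Banach spaces, two explicit codomains are enough, and reflexivity decides which is needed. In infinite dimensions the situation is as follows.
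\begin{center}
\begin{tabular}{l|l|l}
 & reflexive & non-reflexive\\\hline
a codomain that serves & $Y_1=\R^\N/\ell^\infty$ & $Y_\omega$, and no Borel one\\
JSS and generated faces & $F_\sigma$ & analytic, sometimes not Borel\\
quasi-orders induced on Cantor subsets & exactly the $\sigma$-compact ones & exactly the analytic ones
\end{tabular}
\end{center}

\paragraph{Summary and outlook}
The codomain $Y_1$ is least for reflexive spaces in the linear sense of Corollary~\ref{cor:two}. For non-reflexive spaces we have shown that $Y_\omega$ is optimal up to Borel reducibility. It also induces exactly the preorders that are needed on finite-dimensional domains, namely the analytic ones. We do not claim that it is least in the linear sense. That role is played by the preorder $K-G$ of Theorem~\ref{thm:pair}, and it would be useful to have a description of it as simple as that of $Q_\omega$. The advantage of $Y_\omega$ is that the class of sets it reaches is closed under the usual operations of convex analysis, so that qualification-free calculus can be iterated without changing the codomain.

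\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Throughout we use that finitely many elements of $\Baire$ have a common upper bound.

Let $X$ be a separable Fr\'echet space, with a dense sequence $(x_i)$ and an increasing sequence $(p_k)$ of seminorms defining its topology. The sets
\[
X_\alpha:=\bigcap_k\bigl(\conv\{x_1,\dots,x_{\alpha_k}\}+\{p_k\le1/k\}\bigr)
\]
are closed, convex and totally bounded, hence compact. They increase with $\alpha$, and they cover $X$ by density. By the Hahn--Banach theorem, choose for all $i,k$ a functional dominated by $p_k$ that takes the value $p_k(x_i)$ at $x_i$. These countably many functionals separate points.

In the dual of a separable Banach space, let $X_\alpha$ be the closed ball of radius $\alpha_1$, and separate points by evaluation along a dense sequence. Finite products of resolved sets are resolved by $(C_\alpha\times D_\alpha)$, and so finite products of admissible spaces are admissible.

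Now let $(X_\alpha)$ resolve an admissible space $X$. A closed convex set $C\subseteq X$ is resolved by $(C\cap X_\alpha)$. For a continuous affine map $g$ defined on $X$, images are resolved by $(g(C_\alpha))$ and preimages by $(g^{-1}(C_\alpha)\cap X_\alpha)$. Sums and differences are images of products. The conic hull of $C$ is resolved by $(\alpha_1\conv(C_\alpha\cup\{0\}))$.

Finally, let $C^i$ be resolved for each $i\in\N$. The convex hull of their union is resolved by the sets $\conv\bigcup_{i\le\alpha_1}C^i_\alpha$, which are compact as convex hulls of finitely many compact convex sets. For their intersection, a bijection between $\N$ and $\N\times\N$ gives an order isomorphism $\alpha\mapsto(\alpha^i)_{i\in\N}$ from $\Baire$ onto $\Baire^\N$. The sets $\bigcap_iC^i_{\alpha^i}$ then form a resolution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We may assume that $I=\N$. By Mazur's theorem, every infinite-dimensional Banach space contains a bounded basic sequence $(x_i)$. The map $Jt:=\sum_it_ix_i$ is then bounded and injective.

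If $X$ is not reflexive, the theorem of Singer and Pe\l czy\'nski~\cite{Singer,Pelczynski} provides a bounded basic sequence $(x_i)$ and a functional $x^*\in X^*$ with $x^*(x_i)\ge1$ for all $i$. After rescaling the $x_i$ we may assume that $x^*(x_i)=1$. Suppose that $t^n\in\ell^1_+$ and $Jt^n\to x$. Then $x$ lies in the closed span of the basic sequence, so $x=\sum_it_ix_i$ with $t_i=\lim_nt^n_i\ge0$. Applying $x^*$ gives
\[
\sum_it_i=x^*(x)=\lim_n\sum_it^n_i .
\]
By Scheff\'e's lemma, $t^n\to t$ in $\ell^1$, and $x=Jt$. So $J$ maps closed subsets of $\ell^1_+$ to closed sets.
\end{proof}
\end{document}
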